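\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bbeta}{\bar{\beta}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\blam}{\bar{\lambda}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Negative Curvature in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
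\maketitle

\begin{abstract}
We determine the minimax regret of online learning with non-convex losses of bounded negative curvature. For $1$-Lipschitz, $\rho$-weakly convex losses on the unit ball of $\R^d$, with $\rho\le1$, gradient descent guarantees regret of order $\sqrt T+\rho T$ and discretisation guarantees about $\sqrt{dT}$. We prove that the minimax regret is $\sqrt T+\min\{\rho T,\sqrt{\rho dT}\}$ up to universal constants. We then bound the negative curvature of each loss by a matrix, which the adversary may change in every round. Up to logarithmic factors, the largest eigenvalue of this matrix can be replaced in the gradient descent bound by the average of the $k$ largest, at an additive cost of $k$, and this trade-off is optimal for every convex, rotation invariant constraint on the matrices. A bounded trace therefore gives the convex rate $\widetilde O(\sqrt T)$ in every dimension, while a bounded Schatten $p$-norm gives the dimension-free rate $\widetilde\Theta(T^{p/(p+1)})$. Our lower bounds use i.i.d.\ losses, so they also determine the minimax excess risk. As an application, convex functions of the parameters and of a layer of neurons have dimension-free regret $\widetilde\Theta(\sqrt T)$ for smooth activations and $\widetilde\Theta(T^{2/3})$ for the ReLU.
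\end{abstract}

\section{Introduction}
In online learning a learner repeatedly commits to a parameter vector and then pays a loss chosen by an adversary. Its performance over $T$ rounds is measured by the regret, the amount by which its total loss exceeds that of the best fixed parameter. A bound on the regret also yields a bound on the excess risk for learning from $T$ independent samples \cite{ccg04}. For large models, a central question is how these bounds depend on the number of parameters $d$.

The answer is known at two extremes. Consider $1$-Lipschitz losses on the unit ball. If they are convex, online gradient descent has regret $O(\sqrt T)$ in every dimension \cite{zinkevich03}, even though uniform convergence fails for this class \cite{ssss10,feldman16}. If they are arbitrary, exponential weights has regret $O(\sqrt{dT\log T})$ \cite{maillard10,krichene15}. Dimension-free bounds do exist for particular non-convex models, such as generalised linear models and norm-bounded networks \cite{bartlett02,rst15}. These bounds rest on uniform laws of large numbers, so their proofs cannot reach any class that contains all convex losses.

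The usual way to interpolate between the extremes is weak convexity: a loss is $\rho$-weakly convex if it becomes convex after adding $\frac\rho2\|w\|^2$. Compositions of Lipschitz convex functions with smooth maps have this property \cite{davis19}, and $\rho$ can be small for wide neural networks \cite{richards21}. Gradient methods then compete with the global optimum up to an error of order $\rho$ per round, which gives regret $O(\sqrt T+\rho T)$ \cite{richards21,chen21}. One must therefore choose between a bound that grows linearly in $T$ and a bound that takes no advantage of near convexity. What is the optimal regret, and how much negative curvature can be tolerated before it must depend on the dimension?

We answer both questions. Our first result (Theorem \ref{thm:iso}) shows that for $\rho\le1$ the minimax regret is of order
\[
\sqrt T+\min\big\{\rho T,\ \sqrt{\rho dT}\big\}.
\]
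The dimension enters only through the product $\rho d$, and the convex rate holds at every horizon exactly when $\rho=O(1/d)$. For $\rho=1/d$ and $T=d^3$, both earlier bounds are of order at least $T^{2/3}$, whereas the minimax regret is of order $\sqrt T$. The optimal learner keeps a distribution over parameters. It usually plays a sample from this distribution and occasionally plays its mean.

Our second result removes the dimension. Suppose that the Hessian of the $t$th loss is bounded below by a matrix $-A_t$, revealed after the round. Gradient descent pays for the largest eigenvalue of $A_t$. We give a learner that pays for the average of the $k$ largest eigenvalues, plus a one-off cost of $k$, and show that no learner does better by more than logarithmic factors. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Minimax Rate under Weak Convexity.} We determine the minimax regret and excess risk up to universal constants, as functions of the dimension, horizon, radius, Lipschitz constant, smoothness and weak convexity parameter (Theorem \ref{thm:iso}).
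\item \textbf{Dimension-Free Rates under Spectral Conditions.} One learner adapts to the spectra of the matrices $A_t$ (Theorem \ref{thm:spectral}). It is optimal, up to a factor $\log^2T$, for every convex rotation invariant constraint on them (Theorem \ref{thm:char}). Negative curvature of bounded trace costs only logarithmic factors.
\item \textbf{A Separation between Smooth and ReLU Neurons.} Convex losses may be combined with any number of smooth neurons at regret $\widetilde O(\sqrt T)$. Subtracting a single ReLU neuron from a convex loss raises the dimension-free regret to $\widetilde\Theta(T^{2/3})$ (Theorem \ref{thm:neurons}).
\end{itemize}

After a review of the literature, Section \ref{sec:iso} defines the problem and treats weakly convex losses. Section \ref{sec:spectral} turns to spectral conditions, and Section \ref{sec:neurons} to neurons. Complete proofs are in the appendices.

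\subsection{Related Work}
We group earlier work by problem, and then list the techniques on which our proofs draw.

\textbf{Online Learning with Non-Convex Losses.} Besides exponential weights, follow-the-perturbed-leader attains sublinear regret for Lipschitz losses, with polynomial dependence on $d$, given an optimisation oracle \cite{agarwal19,suggala20}. Other work assumes a hidden convex parameterisation \cite{ghai22}, or replaces regret by a local notion based on gradient norms \cite{hazan17}. Sequential Rademacher complexity gives dimension-free regret for structured models \cite{rst15}, but it grows linearly in $T$ for convex Lipschitz losses in high dimension.

\textbf{Weakly Convex and Nearly Convex Losses.} Most of this literature concerns the cost of finding stationary points \cite{davis19,lipan26}. The closest results to ours compare with the global optimum. Richards and Rabbat \cite{richards21} bound the excess risk of gradient descent by adding a convexifying quadratic and charging it to the comparator, which leaves a term proportional to $\rho$. They also treat non-isotropic lower bounds on the Hessian. Chen, Minasyan, Lee and Hazan \cite{chen21} obtain a regret bound with a similar linear term for nearly convex losses. For convex losses, Carmon, Livni and Yehudayoff \cite{carmon24} show that empirical risk minimisation has excess risk $\widetilde O(T^{-1/2}+d/T)$, by separating each loss into a linear part and a non-negative Bregman remainder. We use the same separation. Their linearisation point is the population minimiser, which has no counterpart against an adversary. To our knowledge the minimax regret and excess risk of weakly convex losses had not been determined, and no dimension-free sublinear bound was known for the classes of Section \ref{sec:spectral}.

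\textbf{Techniques.} Hierarchies of experts are standard in algorithmic chaining \cite{gaillard15,cggg17}, and weighted sums of entropies over a tree appear in \cite{bubeck18}. Mixing the loss of a mean with the mean of the losses is the principle behind $Q$-aggregation \cite{lecue14}, and \cite{hoeven22} exploit the resulting negative terms online; both require curved losses. Our covers follow the construction of experts from a mistake bound in \cite{bendavid09}. At the leaves of our tree we use the convexification argument of \cite{richards21}. The hard instances are built on the disjoint spherical caps of Feldman \cite{feldman16}. The new ingredient is Lemma \ref{lem:tree}, which regularises every conditional mean on the tree and plays a randomly stopped martingale.

\textbf{Notation}: The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$, $s_-=\max\{-s,0\}$. For a positive semi-definite $A\in\R^{d\times d}$ write $\|w\|_A^2=w^\top Aw$, and let $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ be its eigenvalues, with $\lambda_i(A)=0$ for $i>d$. The letters $c,C$ denote positive universal constants, whose values may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$.

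\section{Setup and Minimax Rates}
\label{sec:iso}
This section settles the case of a scalar bound on the negative curvature. Section \ref{sec:setup} defines the online and statistical problems, Section \ref{sec:isothm} states the assumptions and the rate, and Section \ref{sec:sketch} outlines the proof.

\subsection{Regret and Excess Risk}
\label{sec:setup}
Let $\W=\{w\in\R^d:\|w\|\le R\}$ and let $\F$ be a class of continuous losses $f:\W\to\R$. In round $t=1,\dots,T$ the learner chooses a distribution $\nu_t$ on $\W$. The adversary sees $\nu_t$ and chooses $f_t\in\F$, which is then revealed in full. The \emph{regret} is
\[
\sum_{t=1}^T\E_{w\sim\nu_t}[f_t(w)]-\min_{u\in\W}\sum_{t=1}^Tf_t(u),
\]
and $\Reg_T(\F)$ is its minimax value.

In the statistical problem $f_1,\dots,f_T$ are drawn independently from an unknown distribution on $\F$, with mean $F$. The learner returns a possibly random $\widehat w\in\W$. Its \emph{excess risk} is $\E[F(\widehat w)]-\min_{u\in\W}F(u)$, and $\Risk_T(\F)$ is the minimax value. We take distributions on $\F$ to be finitely supported, only to avoid questions of measurability. Since $\nu_t$ is independent of $f_t$, returning a draw from $\nu_t$ for a uniformly random $t$ shows that
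\begin{equation}
\label{eq:otb}
T\,\Risk_T(\F)\le\Reg_T(\F).
\end{equation}
It is therefore enough to bound the regret from above and the excess risk from below.

\subsection{Minimax Rate for Weakly Convex Losses}
\label{sec:isothm}
Each loss comes with a vector field $\nabla f$, which is its gradient when $f$ is differentiable and a fixed choice of subgradient otherwise. Our assumptions concern the linearisation error
\[
D_f(w',w):=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle .
\]
\begin{assumption}[Lipschitz and Smooth Losses]
\label{ass:reg}
For given $G>0$ and $\beta\in(0,\infty]$, the loss $f$ is $G$-Lipschitz, and $\|\nabla f(w)\|\le G$ and $|D_f(w',w)|\le\frac\beta2\|w'-w\|^2$ for all distinct $w,w'\in\W$.
\end{assumption}
The value $\beta=\infty$ is allowed and imposes no smoothness. The second assumption strengthens the lower bound on the curvature.
\begin{assumption}[Weak Convexity]
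\label{ass:weak}
For a given finite $\rho\in[0,\beta]$, we have $D_f(w',w)\ge-\frac\rho2\|w'-w\|^2$ for all $w,w'\in\W$.
\end{assumption}
For twice differentiable losses, the two curvature conditions read $-\rho I\preceq\nabla^2f\preceq\beta I$. Curvature much larger than $G/R$ cannot be sustained across the ball, so the rates involve the truncated parameters
\[
\bbeta:=\min\{\beta,G/R\},\qquad\brho:=\min\{\rho,G/R\}.
\]
\begin{theorem}[Minimax Rate]
\label{thm:iso}
Let $\F$ be the class of losses satisfying Assumptions \ref{ass:reg} and \ref{ass:weak}, and define
\[
\mathcal R_T:=\underbrace{GR\sqrt T}_{\textbf{Convex Rate}}+\underbrace{R^2\min\Big\{\brho\,T,\ \sqrt{\brho\,\bbeta\,d\,T}\Big\}}_{\textbf{Price of Negative Curvature}}.
\]
Then for all $d,T\ge1$,
\[
c\,\mathcal R_T\le T\,\Risk_T(\F)\le\Reg_T(\F)\le C\,\mathcal R_T .
\]
\end{theorem}
The theorem has two regimes. While $T\le\bbeta d/\brho$, the linear term in the analysis of gradient descent is unavoidable for every learner, even with i.i.d.\ data and unlimited computation. Beyond that horizon the price grows as $\sqrt{dT}$, multiplied by the geometric mean of the negative and positive curvature bounds. The convex rate holds for all $T$ if and only if $\brho\bbeta d=O(G^2/R^2)$. Smoothness thus matters for weakly convex losses, although it does not affect the minimax rate for convex ones.

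\subsection{Proof Sketch of Theorem \ref{thm:iso}}
\label{sec:sketch}
We describe the case $G=R=1$, $\beta=\infty$ and $\rho\le1$. The proofs are in Appendices \ref{app:iso} and \ref{app:lower}. Exponential weights with learning rate $\eta$ keeps a distribution $\mu$ on a fine grid. It pays about $d\log T/\eta$ once, and $\eta\mathrm{Var}_\mu(f)$ in each round. The variance can be of order one even for a linear loss, which leads to the rate $\sqrt{dT\log T}$.

Let $m$ be the mean of $\mu$, and split the loss as
\[
f(w)=\underbrace{f(m)+\langle\nabla f(m),w-m\rangle}_{\textbf{Tangent}}+\underbrace{b(w)}_{\textbf{Remainder}},\qquad b(w)=D_f(w,m).
\]
The expectation of the tangent under any distribution depends only on the mean of that distribution. We therefore add $\sqrt T\|m\|^2$ to the entropic regulariser. This accounts for all the tangents at a total cost of $O(\sqrt T)$, and leaves a charge of $\eta\E_\mu[b^2]$ per round. Weak convexity gives $-2\rho\le b\le4$, so
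\[
\E_\mu[b^2]\le4\,\E_\mu|b|\le4\big(\E_\mu[f]-f(m)\big)+16\rho .
\]
The Jensen gap $\E_\mu[f]-f(m)$ need not be small. However, it is exactly what the learner saves by playing $m$ in place of a sample from $\mu$. Doing so with probability $\gamma=4\eta$ cancels this term, and the regret is of order
\[
\sqrt T+\frac{d\log T}{\gamma}+\gamma\rho T .
\]
Optimising $\gamma$ gives the second regime of Theorem \ref{thm:iso} up to a logarithm. The logarithm is removed by repeating the decomposition at every node of a tree of nested nets.

For the lower bound we place $e^{\Omega(d)}$ disjoint caps in the ball. On each cap the loss is a quadratic, with curvature $1$ with probability about $\rho$ and curvature $-\rho$ otherwise. This noise has mean zero and variance $\rho$. It hides one cap whose mean is lower by an amount of order $\min\{\rho,\sqrt{\rho d/T}\}$.

\begin{remark}[Randomisation Is Necessary]
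\label{rem:det}
Every deterministic online learner has worst-case regret at least $\brho R^2T/256$, already when $d=1$ (Appendix \ref{app:remarks}). The linear term cannot be removed by a better analysis of gradient descent.
\end{remark}

\section{Dimension-Free Rates under Spectral Conditions}
\label{sec:spectral}
By Theorem \ref{thm:iso}, a bound on the most negative eigenvalue alone does not give sublinear regret uniformly in the dimension. Here we bring in the rest of the spectrum. Section \ref{sec:specupper} gives the regret bound and Section \ref{sec:speclower} shows that it is nearly optimal.

\subsection{Regret in Terms of Averaged Eigenvalues}
\label{sec:specupper}
We replace the scalar $\rho$ by a matrix.
\begin{assumption}[Matrix Weak Convexity]
\label{ass:matrix}
The loss $f$ comes with a positive semi-definite matrix $A$ such that $\lambda_1(A)\le\bbeta$ and $D_f(w',w)\ge-\frac12\|w'-w\|_A^2$ for all $w,w'\in\W$.
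\end{assumption}
Thus $f$ is a convex function minus the quadratic form $\frac12\|w\|_A^2$. The condition $\lambda_1(A)\le\bbeta$ is a normalisation, which can be met by increasing $G$ and $\beta$. The matrix may differ between losses, and the learner does not know its eigenvectors in advance. For an integer $k\ge1$ define
\[
\blam_k(A):=\frac1k\sum_{i=1}^k\lambda_i(A).
\]
\begin{theorem}[Spectral Regret Bound]
\label{thm:spectral}
There is a learner with the following guarantee. Suppose that each $f_t$ satisfies Assumptions \ref{ass:reg} and \ref{ass:matrix}, with a matrix $A_t$ that is revealed together with $f_t$. Then the regret is at most
\[
C\log(2T)\,\min_{k\ge1}\Big\{GR\sqrt T+\underbrace{\bbeta R^2k\log(2T)}_{\textbf{Search Cost}}+\underbrace{R^2\sum_{t=1}^T\blam_k(A_t)}_{\textbf{Remaining Curvature}}\Big\}.
\]
\end{theorem}
The dimension does not appear. The choice $k=1$ recovers the guarantee of gradient descent, up to logarithms. Since $\blam_k(A)\le\trace(A)/k$, a bound $\trace(A_t)\le\tau$ gives regret $\widetilde O\big(GR\sqrt T+R^2\sqrt{\bbeta\tau T}\big)$. This class contains every convex loss that satisfies Assumption \ref{ass:reg}, so uniform convergence fails on it. It also contains losses with poor local minima, so gradient descent fails on it too.

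The learner uses a tree whose nodes at depth $j$ are codes of length $2^j$. A code describes a sequence of anchor points, and for every comparator some code tracks it to squared $A_t$-distance $R^2\blam_{2^j}(A_t)$. Depth $j$ contributes its entropy divided by a mixing probability $\gamma_j$, plus its squared resolution multiplied by $\gamma_j$. Taking $\gamma_j$ proportional to $2^j/k$ balances these contributions across depths.

\subsection{Minimax Rates for Rotation Invariant Classes}
\label{sec:speclower}
Let $\mathcal A$ be a non-empty compact convex set of positive semi-definite matrices with $\lambda_1(A)\le\bbeta$, invariant under $A\mapsto OAO^\top$ for orthogonal $O$. The positive semi-definite part of a small enough ball in any unitarily invariant norm is an example. Let $\F(\mathcal A)$ be the class of losses that satisfy Assumption \ref{ass:reg}, and Assumption \ref{ass:matrix} with some $A\in\mathcal A$.
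\begin{theorem}[Rotation Invariant Classes]
\label{thm:char}
Define $\rho_k:=\max_{A\in\mathcal A}\blam_k(A)$ and
\[
\mathcal R_T(\mathcal A):=GR\sqrt T+R^2\min_{k\ge1}\big\{\bbeta k+\rho_kT\big\}.
\]
Then for all $d,T\ge1$,
\[
c\,\mathcal R_T(\mathcal A)\le T\,\Risk_T(\F(\mathcal A))\le\Reg_T(\F(\mathcal A))\le C\log^2(2T)\,\mathcal R_T(\mathcal A).
\]
\end{theorem}
For fixed $G,\beta,R$, a family of such classes indexed by $d$ is therefore learnable at a dimension-free rate if and only if $\sup_d\rho_k\to0$ as $k\to\infty$. The criterion is the same for adversarial and for i.i.d.\ losses. For the Schatten ball $(\sum_i\lambda_i(A)^p)^{1/p}\le\tau$, with $1\le p<\infty$ and $\tau\le\bbeta$, we have $\rho_k\le\tau k^{-1/p}$, with equality when $k\le d$. In dimension $d\ge T$ the minimax regret is then
\[
\widetilde\Theta\Big(GR\sqrt T+R^2\,\bbeta^{\frac1{p+1}}(\tau T)^{\frac p{p+1}}\Big),
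\]
and the upper bound holds in every dimension. The exponent is $1/2$ for the trace and $2/3$ for the Frobenius norm, and it tends to $1$ as the constraint approaches the operator norm.

\begin{remark}[The Matrix Cannot Depend on the Parameter]
The hard losses for Theorem \ref{thm:iso} have a Hessian of rank at most one wherever it exists. A pointwise bound on the trace of the negative part of $\nabla^2f(w)$ therefore gives no improvement over Theorem \ref{thm:iso}.
\end{remark}

\begin{remark}[Number of Gradient Evaluations]
\label{rem:queries}
For a fixed $k$, our learner evaluates $f_t$ and $\nabla f_t$ at $\exp(\widetilde O(k))$ points per round, whatever the dimension. Exponential growth in $k$ is necessary. If $k\le d$, a learner that sees the losses only through at most $e^{k/8}/2-1$ such evaluations has worst-case excess risk at least $\rho_kR^2/256$ on $\F(\mathcal A)$ (Appendix \ref{app:remarks}).
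\end{remark}

\section{Convex Losses with a Layer of Neurons}
\label{sec:neurons}
We now apply these ideas to a class that contains both convex losses and non-convex generalised linear models. Section \ref{sec:neusetup} defines the class and Section \ref{sec:neurates} gives its rates.

\subsection{Setup}
\label{sec:neusetup}
Set $R=1$ and fix a $1$-Lipschitz activation $\sigma:\R\to\R$. Let $\mathcal C(\sigma)$ consist of the losses
\begin{equation}
\label{eq:composite}
f(w)=H\big(w,\ \sigma(\langle x_1,w\rangle+s_1),\dots,\sigma(\langle x_M,w\rangle+s_M)\big),
\end{equation}
where $M\ge1$, $\|x_l\|\le1$, $s_l\in\R$, and $H:\R^d\times\R^M\to\R$ is convex with
\[
|H(w,y)-H(w',y')|\le L_0\|w-w'\|+\sum_{l=1}^ML_l|y_l-y'_l|,\qquad\sum_{l=0}^ML_l\le1 .
\]
All of these ingredients may change between rounds. Up to scaling, one example is an arbitrary convex Lipschitz term plus a convex Lipschitz loss of a two layer network. Here $w$ holds the first layer, the vector $x_l$ places the input in the $l$th block, and the output weights are bounded in $\ell_1$. The maximum of the two terms is another example.

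\subsection{Smooth and ReLU Activations}
\label{sec:neurates}
For a smooth activation, Assumption \ref{ass:matrix} holds with $A=\sum_{l\ge1}L_lx_lx_l^\top$, which has trace at most one. The ReLU is not covered by that assumption, but the same learner applies with a different penalty.
\begin{theorem}[Smooth and ReLU Neurons]
\label{thm:neurons}
The following hold for all $d,T\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma$ has a $1$-Lipschitz derivative, then
\[
c\sqrt T\le T\,\Risk_T(\mathcal C(\sigma))\le\Reg_T(\mathcal C(\sigma))\le C\sqrt T\log^{3/2}(2T).
\]
\item If $\sigma(s)=s_+$, then $\Reg_T(\mathcal C(\sigma))\le C(T\log(2T))^{2/3}$. If also $d\ge24T^{2/3}$, then $T\,\Risk_T(\mathcal C(\sigma))\ge cT^{2/3}$. The lower bound already holds for losses $\psi(w)-\frac12\langle x,w\rangle_+$ with $\psi$ convex and $\frac12$-Lipschitz.
\end{enumerate}
\end{theorem}
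Convex losses have dimension-free excess risk $O(T^{-1/2})$. So do the losses $-\langle x,w\rangle_+$, by the contraction inequality \cite{bartlett02}. Part (ii) shows that sums of the two have excess risk $\widetilde\Theta(T^{-1/3})$. Rates for non-convex classes are therefore not preserved under addition, and part (i) cannot follow from the rates of its two components alone.

\section{Conclusion}
We have determined how the minimax regret and excess risk depend on the negative curvature of the losses. Under a scalar bound the rate is exact up to constants. Under a spectral bound it is governed by averages of the leading eigenvalues, and a bounded trace preserves the convex exponent in every dimension. The spectral results leave a gap of at most $\log^2T$, and we do not know whether the trace class admits regret $O(\sqrt T)$. It also remains open whether the same rates can be attained with polynomially many calls to an offline optimisation oracle.

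\appendix

\section{A Learner on a Tree}
\label{app:tree}
All our upper bounds come from one learner. Section \ref{app:treedef} describes it and Section \ref{app:treeproof} proves its guarantee.

\subsection{Definition and Guarantee}
\label{app:treedef}
Fix a finite rooted tree whose leaves all have depth $J\ge0$. Let $V_j$ be the set of nodes at depth $j$, let $N_j=|V_j|$, and write $v^-$ for the parent of $v$. Each leaf $i$ carries a non-empty compact convex set $\W_i\subseteq\W$. Each node $v$ carries a centre $o_v$, and each depth a radius $r_j>0$, such that $\|w-o_v\|\le r_j$ whenever $v\in V_j$, the leaf $i$ descends from (or equals) $v$, and $w\in\W_i$. The remaining parameters are $\Gamma>0$, $K_1,\dots,K_J>0$ and $0<\gamma_1\le\dots\le\gamma_J\le1$.

\textbf{States.} A state is $\mu=(p_i,q_i)_{i\in V_J}$, where $p$ is a probability vector and $q_i\in p_i\W_i$. The states form a compact convex set. For a node $v$, let $p_v$ and $q_v$ be the sums of $p_i$ and $q_i$ over the leaves below $v$, and put $m_v=q_v/p_v$ when $p_v>0$. Then $m_v\in\W$ and $\|m_v-o_v\|\le r_j$ for $v\in V_j$. If a leaf is drawn from $p$ and $v_0,\dots,v_J$ is the path to it from the root, then $m_{v_0},\dots,m_{v_J}$ is a martingale. With $\kappa_j=2\Gamma\sqrt T/r_j$, define the regulariser
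\[
\Psi(\mu)=\sum_{j=1}^J\frac{K_j}{\gamma_j}\sum_{v\in V_j}p_v\log(N_jp_v)+\sum_{j=0}^J\frac{\kappa_j}2\sum_{v\in V_j}p_v\|m_v-o_v\|^2,
\]
where terms with $p_v=0$ are zero. Each term is continuous and convex in $\mu$, since $p_v\|m_v-o_v\|^2=\|q_v-p_vo_v\|^2/p_v$ is a perspective function. Moreover,
\begin{equation}
\label{eq:range}
0\le\Psi\le\sum_{j=1}^J\frac{K_j\log N_j}{\gamma_j}+\Gamma\sqrt T\sum_{j=0}^Jr_j .
\end{equation}

\textbf{Play and update.} In round $t$ the learner holds a state $\mu_t$, with means $m_{t,v}$. It draws a path $v_0,\dots,v_J$ from $\mu_t$ and an independent depth $S\in\{0,\dots,J\}$ with $\Prob(S\ge j)=1-\gamma_j$ for $1\le j\le J$. It plays $m_{t,v_S}$. We write $\E_t$ for the average over this path and depth, with all other quantities held fixed. After the round each node receives an affine function $\ell_{t,v}$, to be specified in each application. The states are
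\[
\mu_t\in\argmin_\mu\Big\{\Psi(\mu)+\sum_{s<t}\mathcal L_s(\mu)\Big\},\qquad\mathcal L_s(\mu):=\sum_{i\in V_J}p_i\,\ell_{s,i}(m_i).
\]
Each $\mathcal L_s$ is linear in $\mu=(p_i,q_i)_i$.

Every minimiser has $p_i>0$ for all leaves, so the means are defined. This is immediate if $J=0$. Otherwise, suppose $p_i=0$ and move a fraction $\varepsilon$ of the way towards a state with positive weights. By convexity each term of the objective increases by at most $O(\varepsilon)$, while the term $p_i\log(N_Jp_i)$ decreases by order $\varepsilon\log(1/\varepsilon)$. This contradicts minimality.

\begin{lemma}
\label{lem:tree}
For $v\in V_j$ with $j\ge1$ define $b_{t,v}:=\ell_{t,v}(m_{t,v})-\ell_{t,v^-}(m_{t,v})$. Suppose that $|b_{t,v}|\le K_j$ for all such $v$ and all $t$, and that every $\ell_{t,v}$ has a gradient of norm at most $\Gamma$. Then for every leaf $i$ and every $u\in\W_i$,
\[
\sum_{t=1}^T\Big(\E_t[\ell_{t,v_S}(m_{t,v_S})]-\ell_{t,i}(u)\Big)\le2\Gamma\sqrt T\sum_{j=0}^Jr_j+\sum_{j=1}^J\frac{K_j\log N_j}{\gamma_j}+2\sum_{t=1}^T\sum_{j=1}^J\gamma_j\,\E_t[(b_{t,v_j})_-].
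\]
\end{lemma}
Only the negative parts of the increments $b_{t,v}$ appear on the right. This is why a one-sided curvature bound suffices.

\subsection{Proof of Lemma \ref{lem:tree}}
\label{app:treeproof}
Let $\Phi_t=\Psi+\sum_{s<t}\mathcal L_s$. The function $\Psi$ is differentiable wherever all weights are positive, so first order optimality of $\mu_t$ gives $\Phi_t(\mu_{t+1})-\Phi_t(\mu_t)\ge D_\Psi(\mu_{t+1},\mu_t)$. Hence
\[
\Phi_{t+1}(\mu_{t+1})-\Phi_t(\mu_t)\ge\mathcal L_t(\mu_{t+1})+D_\Psi(\mu_{t+1},\mu_t).
\]
Let $\mu^\star$ be the state with $p_i=1$ and $q_i=u$. Summing over $t$, and using $\Phi_1\ge0$ and $\Phi_{T+1}(\mu_{T+1})\le\Phi_{T+1}(\mu^\star)$, we obtain
\begin{equation}
\label{eq:ftrl}
\sum_{t=1}^T\Big(\mathcal L_t(\mu_{t+1})+D_\Psi(\mu_{t+1},\mu_t)\Big)\le\Psi(\mu^\star)+\sum_{t=1}^T\ell_{t,i}(u).
\end{equation}

We now bound one summand from below. Drop the index $t$ and mark the quantities of $\mu_{t+1}$ with a prime. For the root $v_0$ put $\ell_{v_0^-}=0$ and $b_{v_0}=\ell_{v_0}(m_{v_0})$. For every node,
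\[
\ell_v(w)-\ell_{v^-}(w)=b_v+\langle g_v,w-m_v\rangle\quad\text{for some }g_v\text{ with }\|g_v\|\le2\Gamma .
\]
Write the function at each leaf as the sum of these differences along its path, and collect terms by node. This gives
\[
\mathcal L(\mu')=\sum_{j=0}^J\sum_{v\in V_j}p'_v\big(b_v+\langle g_v,m'_v-m_v\rangle\big).
\]
The function $(p,q)\mapsto\|q-po\|^2/p$ differs from $\|q\|^2/p$ by a linear function. The latter has gradient $(-\|m\|^2,2m)$ at $m=q/p$, so its Bregman divergence is $p'\|m'-m\|^2$. Therefore
\[
D_\Psi(\mu',\mu)=\sum_{j=1}^J\frac{K_j}{\gamma_j}\sum_{v\in V_j}p'_v\log\frac{p'_v}{p_v}+\sum_{j=0}^J\frac{\kappa_j}2\sum_{v\in V_j}p'_v\|m'_v-m_v\|^2 .
\]
We pair the terms of the last two displays. For $v\in V_j$, completing the square gives
\[
\langle g_v,m'_v-m_v\rangle+\frac{\kappa_j}2\|m'_v-m_v\|^2\ge-\frac{2\Gamma^2}{\kappa_j}=-\frac{\Gamma r_j}{\sqrt T}.
\]
For $j\ge1$ put $\eta=\gamma_j/K_j$, so that $|\eta b_v|\le\gamma_j\le1$ on $V_j$. The Gibbs variational principle, followed by the inequalities $e^y\le1+y+y^2$ for $|y|\le1$ and $\log(1+y)\le y$, gives
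\begin{align*}
\sum_{v\in V_j}p'_v\Big(b_v+\frac1\eta\log\frac{p'_v}{p_v}\Big)
&\ge-\frac1\eta\log\E[e^{-\eta b_{v_j}}]\ge\E[b_{v_j}]-\eta\,\E[b_{v_j}^2]\\
&\ge\E[b_{v_j}]-\gamma_j\E|b_{v_j}|=(1-\gamma_j)\E[b_{v_j}]-2\gamma_j\E[(b_{v_j})_-].
\end{align*}
Since $\ell_{v_{j-1}}$ is affine and the means form a martingale, $\E[b_{v_j}]=\E[\ell_{v_j}(m_{v_j})]-\E[\ell_{v_{j-1}}(m_{v_{j-1}})]$. As $S$ is independent of the path,
\[
b_{v_0}+\sum_{j=1}^J(1-\gamma_j)\E[b_{v_j}]=b_{v_0}+\sum_{j=1}^J\Prob(S\ge j)\,\E[b_{v_j}]=\E[\ell_{v_S}(m_{v_S})].
\]
Together these estimates give
\[
\mathcal L(\mu')+D_\Psi(\mu',\mu)\ge\E[\ell_{v_S}(m_{v_S})]-2\sum_{j=1}^J\gamma_j\E[(b_{v_j})_-]-\frac\Gamma{\sqrt T}\sum_{j=0}^Jr_j .
\]
Inserting this into \eqref{eq:ftrl} and applying \eqref{eq:range} proves the lemma. \qed

\section{Proofs of the Upper Bounds}
Section \ref{app:iso} treats Theorem \ref{thm:iso}. Sections \ref{app:codes} and \ref{app:anchors} construct the anchors and prove a general bound, from which Section \ref{app:spectral} derives Theorem \ref{thm:spectral} and Section \ref{app:neuupper} the upper bounds of Theorem \ref{thm:neurons}.

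Assumption \ref{ass:reg} implies $|D_f(w',w)|\le2G\|w'-w\|$, and $\|w'-w\|\le2R$ on $\W$. Combining these facts with the curvature bounds yields
\begin{equation}
\label{eq:Dbound}
|D_f(w',w)|\le2\bbeta R\|w'-w\|,\qquad\big(D_f(w',w)\big)_-\le2\brho R\|w'-w\|,
\end{equation}
where the second inequality requires Assumption \ref{ass:weak}.

\subsection{Proof of the Upper Bound in Theorem \ref{thm:iso}}
\label{app:iso}
Let $\ell_{t,v}(w)=f_t(m_{t,v})+\langle\nabla f_t(m_{t,v}),w-m_{t,v}\rangle$ and $\Gamma=G$. Then $\E_t[\ell_{t,v_S}(m_{t,v_S})]$ is the expected loss of the learner, and $b_{t,v}=D_{f_t}(m_{t,v},m_{t,v^-})$.

\textbf{Case $\brho T\le\bbeta d$.} The minimum in $\mathcal R_T$ equals $\brho T$. Take a tree with one node $i$, with $\W_i=\W$, $o_i=0$ and $r_0=R$. By \eqref{eq:Dbound} we have $\ell_{t,i}(u)\le f_t(u)+4\brho R^2$. Lemma \ref{lem:tree} then bounds the regret by $2GR\sqrt T+4\brho R^2T$.

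\textbf{Case $\brho T>\bbeta d$.} Take $J=\lceil\log_2T\rceil$ and give the root the centre $0$. For $v\in V_j$ with $j<J$, let the centres of its children be a maximal $R2^{-j-1}$-separated subset of $\{w\in\W:\|w-o_v\|\le R2^{-j}\}$. By a volume comparison there are at most $5^d$ children, so $\log N_j\le jd\log5$. By induction on the depth, every point of $\W$ is within $R2^{-J}\le R/T$ of the centre of some leaf. Set $\W_i=\{o_i\}$. Summing the distances along a path shows that we may take $r_j=R2^{1-j}$.

For $v\in V_j$, both $m_{t,v}$ and $m_{t,v^-}$ lie within $r_{j-1}$ of $o_{v^-}$, so their distance is at most $R2^{3-j}$. By \eqref{eq:Dbound},
\[
|b_{t,v}|\le K_j:=2^{4-j}\bbeta R^2,\qquad(b_{t,v})_-\le2^{4-j}\brho R^2 .
\]
Take all $\gamma_j$ equal to $\gamma=\sqrt{\bbeta d/(\brho T)}<1$. Since $m_{t,i}=o_i$ at a leaf, $\ell_{t,i}(o_i)=f_t(o_i)$. Moving the comparator to the nearest leaf costs at most $GR$ in total. Using $\sum_{j\ge1}j2^{-j}=2$, Lemma \ref{lem:tree} bounds the regret by
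\[
GR+8GR\sqrt T+\frac{32\log(5)\,\bbeta R^2d}{\gamma}+32\gamma\brho R^2T\le9GR\sqrt T+84R^2\sqrt{\brho\bbeta dT}.
\]
This proves the upper bound in both cases. \qed

\subsection{Tracking a Comparator with Short Codes}
\label{app:codes}
The next lemma supplies the anchors. It is a perceptron argument in which a code lists the updates, in the manner of \cite{bendavid09}.
\begin{lemma}
\label{lem:codes}
For every integer $n\ge1$ there is a set of at most $(2nT+1)^n$ codes with the following properties. Given positive semi-definite matrices $A_1,\dots,A_T$, each code determines points $z_1,\dots,z_T\in\W$, where $z_t$ depends only on the code and on $A_1,\dots,A_t$. For every such sequence of matrices and every $u\in\W$, some code satisfies $\|u-z_t\|_{A_t}^2\le R^2\blam_n(A_t)$ for all $t$.
\end{lemma}
\begin{proof}
Let $e_{t,1},\dots,e_{t,d}$ be an orthonormal eigenbasis of $A_t$, in order of decreasing eigenvalue and chosen by a fixed rule. Put $e_{t,i}=0$ for $i>d$. A code is a list of at most $n$ triples $(t,i,\varsigma)\in\{1,\dots,T\}\times\{1,\dots,n\}\times\{\pm1\}$. It is decoded as follows. Start from $z=0$. In round $t$, go through the triples with first entry $t$ in order, and for each one replace $z$ by the Euclidean projection of $z+\varsigma Rn^{-1/2}e_{t,i}$ onto $\W$. Then set $z_t=z$.

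Given $u$, we build a code round by round. In round $t$, as long as $|\langle u-z,e_{t,i}\rangle|>Rn^{-1/2}$ for some $i\le n$, append $(t,i,\varsigma)$ with $\varsigma$ the sign of this inner product, and update $z$. Each update decreases $\|u-z\|^2$ by more than $R^2/n$, and initially $\|u-z\|^2\le R^2$. So there are at most $n$ updates in total.

At the end of round $t$, the numbers $y_i=\langle u-z_t,e_{t,i}\rangle^2$ satisfy $y_i\le R^2/n$ for $i\le n$, and $\sum_iy_i\le R^2$. Writing $\lambda_i=\lambda_i(A_t)$,
\[
\|u-z_t\|^2_{A_t}=\sum_i\lambda_iy_i\le\sum_{i\le n}(\lambda_i-\lambda_n)y_i+\lambda_n\sum_iy_i\le\frac{R^2}n\sum_{i\le n}(\lambda_i-\lambda_n)+\lambda_nR^2=R^2\blam_n(A_t).\qedhere
\]
\end{proof}

\subsection{A Regret Bound for Differences of Convex Functions}
\label{app:anchors}
To cover the ReLU as well, we allow a general convex function $h_t$ in place of the quadratic form.
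\begin{proposition}
\label{prop:dc}
Let $k=2^J$ with $J\ge0$, and let $G,B>0$. Suppose that each $f_t$ is revealed together with a positive semi-definite matrix $A_t$ and a convex function $h_t$ with subgradients $\nabla h_t$, such that on $\W$
\[
\|\nabla f_t\|,\|\nabla h_t\|\le G,\qquad|D_{f_t}|,D_{h_t}\le B,\qquad D_{f_t}\ge-D_{h_t}.
\]
There is a learner with the following guarantee. For every $u\in\W$ there are points $z_{t,j}\in\W$, for $0\le j\le J$, with $\|u-z_{t,j}\|^2_{A_t}\le R^2\blam_{2^j}(A_t)$ and
\[
\sum_{t=1}^T\big(\E_{\nu_t}[f_t]-f_t(u)\big)\le10(J+1)GR\sqrt T+48JBk\log(2kT+1)+\sum_{t=1}^T\sum_{j=0}^J2^{j-J}D_{h_t}(u,z_{t,j}).
\]
\end{proposition}
\begin{proof}
\textbf{The tree.} A node at depth $j$ is a $j$-tuple of codes from Lemma \ref{lem:codes}, one for each of $n=2,4,\dots,2^j$. Its parent is obtained by deleting the last code. Hence $\log N_j\le2^{j+1}\log(2kT+1)$. Let $z_{t,v}$ be the point given by the last code of $v$, and let $z_{t,v}=0$ at the root. Take $\W_i=\W$, $o_v=0$, $r_j=R$, and
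\[
\theta_j=2^{j-J}\quad(0\le j\le J),\qquad\gamma_j=\theta_{j-1}/4\quad(1\le j\le J).
\]
Then $\theta_J=1$, $\sum_j\theta_j\le2$ and $\Prob(S=J)\ge1/2$. For a node $v$ with path $v_0,\dots,v_j=v$, define the non-negative convex penalty
\[
Q_{t,v}(w)=\sum_{l=0}^j\theta_lD_{h_t}(w,z_{t,v_l}),\qquad\nabla Q_{t,v}(w)=\sum_{l=0}^j\theta_l\big(\nabla h_t(w)-\nabla h_t(z_{t,v_l})\big).
\]
Let $\ell_{t,v}$ be the tangent of $f_t+Q_{t,v}$ at $m_{t,v}$. The learner can form it once round $t$ is over. Its gradient has norm at most $\Gamma:=5G$.

\textbf{The increments.} Drop the index $t$. For $v\in V_j$ with $j\ge1$,
\[
b_v=D_f(m_v,m_{v^-})+\Big(\sum_{l<j}\theta_l\Big)D_h(m_v,m_{v^-})+\theta_jD_h(m_v,z_v).
\]
So $|b_v|\le K_j:=3B$ and $(b_v)_-\le D_h(m_v,m_{v^-})$.

\textbf{The penalties pay for the negative parts.} The anchor $z_{v_{j-1}}$ is determined by $v_{j-1}$, and $D_h$ is convex in its first argument. By the conditional Jensen inequality and the martingale property,
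\[
\E[D_h(m_{v_J},z_{v_{j-1}})]\ge\E[D_h(m_{v_j},z_{v_{j-1}})]=\E[D_h(m_{v_j},m_{v_{j-1}})]+\E[D_h(m_{v_{j-1}},z_{v_{j-1}})].
\]
The equality holds because the cross term $\langle\nabla h(m_{v_{j-1}})-\nabla h(z_{v_{j-1}}),m_{v_j}-m_{v_{j-1}}\rangle$ has mean zero. The right side is at least $\E[(b_{v_j})_-]$. Since the penalties are non-negative and $\Prob(S=J)\ge1/2$,
\[
\E[Q_{v_S}(m_{v_S})]\ge\frac12\sum_{j=1}^J\theta_{j-1}\E[D_h(m_{v_J},z_{v_{j-1}})]\ge2\sum_{j=1}^J\gamma_j\E[(b_{v_j})_-].
\]
As $\ell_v(m_v)=f(m_v)+Q_v(m_v)$, this shows that
\begin{equation}
\label{eq:paid}
\E_{\nu_t}[f_t]\le\E_t[\ell_{t,v_S}(m_{t,v_S})]-2\sum_{j=1}^J\gamma_j\E_t[(b_{t,v_j})_-].
\end{equation}

\textbf{The comparator.} Let $i$ be the leaf made of the codes that Lemma \ref{lem:codes} provides for $u$, and let $z_{t,j}$ be the anchors along its path. They satisfy the stated bounds; at the root, $\|u\|^2_{A_t}\le R^2\lambda_1(A_t)$. Because $\sum_j\theta_j\ge1$, we have $D_{f_t+Q_{t,i}}\ge D_{f_t}+D_{h_t}\ge0$. Therefore $\ell_{t,i}(u)\le f_t(u)+Q_{t,i}(u)$. Combining this with \eqref{eq:paid} and Lemma \ref{lem:tree},
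\[
\sum_{t=1}^T\big(\E_{\nu_t}[f_t]-f_t(u)\big)\le10(J+1)GR\sqrt T+\sum_{j=1}^J\frac{3B\,2^{j+1}\log(2kT+1)}{2^{j-J-3}}+\sum_{t=1}^TQ_{t,i}(u),
\]
which is the claimed bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral} and of the Upper Bound in Theorem \ref{thm:char}}
\label{app:spectral}
Apply Proposition \ref{prop:dc} with $h_t(w)=\frac12\|w\|^2_{A_t}$. Then $\|\nabla h_t\|\le\bbeta R\le G$ and $D_{h_t}(w',w)=\frac12\|w'-w\|^2_{A_t}$. By \eqref{eq:Dbound} we may take $B=4\bbeta R^2$. For $j\le J$,
\[
2^{j-J}\blam_{2^j}(A_t)=\frac1k\sum_{i\le2^j}\lambda_i(A_t)\le\blam_k(A_t).
\]
The learner with parameter $k=2^J$ therefore has regret at most
\begin{equation}
\label{eq:fixedk}
(J+1)\Big(10GR\sqrt T+192\bbeta R^2k\log(2kT+1)+\frac{R^2}2\sum_{t=1}^T\blam_k(A_t)\Big).
\end{equation}
Run these learners for $J=0,\dots,\lceil\log_2T\rceil$ and mix their distributions by exponential weights. With $N$ experts whose losses in each round lie in an interval of length $\Delta$, exponential weights has regret at most $\Delta\sqrt{(T/2)\log N}$ \cite[Theorem 2.2]{cbl06}. Here $\Delta=2GR$, so the extra regret is at most $CGR\sqrt T\log(2T)$.

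For an integer $k\le T$, apply \eqref{eq:fixedk} with $k$ rounded up to a power of two, and use that $\blam_k$ is non-increasing in $k$. For $k>T$, the expression in braces in Theorem \ref{thm:spectral} is at least a constant times its value at $k=1$, because $\sum_t\blam_1(A_t)\le\bbeta T$. This proves Theorem \ref{thm:spectral}. The upper bound of Theorem \ref{thm:char} follows, since the learner can select an admissible $A_t\in\mathcal A$ after seeing $f_t$, and $\blam_k(A_t)\le\rho_k$. \qed

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:neurons}}
\label{app:neuupper}
Fix a representation \eqref{eq:composite} of each loss, and write $\sigma_l(w)=\sigma(\langle x_l,w\rangle+s_l)$. For the ReLU we set $\sigma'(0)=0$. Let $(\xi,\alpha)$ be a subgradient of $H$ at $(w,\sigma_1(w),\dots,\sigma_M(w))$, so that $\|\xi\|\le L_0$ and $|\alpha_l|\le L_l$. Define $\nabla f(w)=\xi+\sum_l\alpha_l\nabla\sigma_l(w)$. Then Assumption \ref{ass:reg} holds with $G=1$ and $\beta=\infty$, so $\bbeta=1$. Convexity of $H$ gives
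\begin{equation}
\label{eq:compD}
D_f(w',w)\ge\sum_{l=1}^M\alpha_lD_{\sigma_l}(w',w)\ge-\sum_{l=1}^ML_l|D_{\sigma_l}(w',w)| .
\end{equation}
Put $A=\sum_{l=1}^ML_lx_lx_l^\top$. Then $\trace(A)\le1$, and so $\blam_k(A)\le1/k$. Write $\Lambda=\log(2T)$.

\textbf{Smooth activation.} We have $|D_{\sigma_l}(w',w)|\le\frac12\langle x_l,w'-w\rangle^2$, so \eqref{eq:compD} gives Assumption \ref{ass:matrix}. Theorem \ref{thm:spectral} bounds the regret by $C\Lambda(\sqrt T+k\Lambda+T/k)$ for every $k$. The choice $k=\lceil\sqrt{T/\Lambda}\,\rceil$ proves the claim.

\textbf{ReLU.} The function $h=\sum_{l=1}^ML_l\sigma_l$ is convex with $\|\nabla h\|\le1$, and \eqref{eq:compD} reads $D_f\ge-D_h$. Proposition \ref{prop:dc} applies with $B=4$. By the Cauchy--Schwarz inequality,
\[
D_h(u,z)\le\sum_{l=1}^ML_l|\langle x_l,u-z\rangle|\le\|u-z\|_A .
\]
Hence $D_{h_t}(u,z_{t,j})\le2^{-j/2}$, and $\sum_{j\le J}2^{j-J}2^{-j/2}\le4/\sqrt k$. Let $k\ge1$ be the smallest power of two that is at least $(T/\Lambda^2)^{2/3}$. The regret is at most $C(\Lambda\sqrt T+\Lambda^2k+T/\sqrt k)\le C(T\Lambda)^{2/3}$. \qed

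\section{Proofs of the Lower Bounds}
\label{app:lower}
Section \ref{app:caps} sets up a testing argument. Section \ref{app:lowermain} applies it to Theorems \ref{thm:iso} and \ref{thm:char}, Section \ref{app:neulower} to Theorem \ref{thm:neurons}, and Section \ref{app:remarks} proves the two remarks. By \eqref{eq:otb}, each lower bound on the excess risk also bounds the regret.

\subsection{Disjoint Caps}
\label{app:caps}
Fix $1\le n\le d$, identify $\R^n$ with the first $n$ coordinates, and let $\Pi_n$ be the projection onto them. Let $U$ be a maximal subset of $\{\pm n^{-1/2}\}^n$ whose distinct elements have inner product at most $1/2$. By Hoeffding's inequality, a given vertex has inner product above $1/2$ with at most a fraction $e^{-n/8}$ of the cube. Maximality therefore gives $|U|\ge e^{n/8}$. As in \cite{feldman16}, consider the caps
\[
\mathrm{Cap}(u)=\{w\in\W:\langle u,w\rangle\ge7R/8\},\qquad u\in U .
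\]
They are disjoint, because $\|u+u'\|\le\sqrt3<7/4$ for distinct $u,u'\in U$.
\begin{lemma}
\label{lem:fano}
Let $n\ge23$, and let $P_0$ and $(P_u)_{u\in U}$ be distributions on $\F$ with $T\,\KL(P_u\|P_0)\le n/32$ for every $u$. Suppose that under $P_u$ every $w\in\W\setminus\mathrm{Cap}(u)$ has excess risk at least $\Delta$. Then $\Risk_T(\F)\ge\Delta/2$.
\end{lemma}
\begin{proof}
Draw $u$ uniformly from $U$. Its mutual information with the sample is at most $T\max_u\KL(P_u\|P_0)\le n/32$. The output of a learner lies in at most one cap, and so defines a guess of $u$. By Fano's inequality, the output misses $\mathrm{Cap}(u)$ with probability at least $1-(n/32+\log2)/(n/8)\ge1/2$.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:iso} and \ref{thm:char}}
\label{app:lowermain}
Both bounds follow from the next lemma.
\begin{lemma}
\label{lem:lower}
Let $1\le n\le d$ and $0\le a\le\bbeta$. Suppose that $\F$ contains every loss satisfying Assumption \ref{ass:reg}, and Assumption \ref{ass:matrix} with $A=a\Pi_n$. Then
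\[
T\,\Risk_T(\F)\ge c\Big(GR\sqrt T+R^2\min\Big\{aT,\sqrt{a\bbeta nT}\Big\}\Big).
\]
\end{lemma}
\begin{proof}
\textbf{The first term.} Let $f(w)=\varsigma Gw_1$, where $\varsigma$ is a random sign with mean $s$ or $-s$, and $s=1/(4\sqrt T)$. The two laws of the sample have divergence $Ts\log\frac{1+s}{1-s}\le4Ts^2=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of them, the learner therefore returns a point of non-negative risk with probability at least $1/4$. The minimum risk is $-GRs$, so $\Risk_T(\F)\ge GR/(16\sqrt T)$.

\textbf{The second term.} If $a=0$ or $n<23$, this term is at most $5GR\sqrt T$, so assume that $a>0$ and $n\ge23$. For $\zeta\in[-a,\bbeta]^U$ define
\[
f_\zeta(w)=\sum_{u\in U}\zeta_u\phi_u(w),\qquad\phi_u(w)=\frac12\big(\langle u,w\rangle-7R/8\big)_+^2 .
\]
On $\W$, the function $\phi_u$ vanishes outside $\mathrm{Cap}(u)$ and has maximum $R^2/128$. As the caps are disjoint, $\|\nabla f_\zeta\|\le\bbeta R/8\le G$ on $\W$. The gradient is Lipschitz. Along the segment from $w$ to $w'$ in $\W$, the second derivative is almost everywhere equal to zero or to $\zeta_u\langle u,w'-w\rangle^2$ for a single $u$. Hence
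\[
-\frac a2\|\Pi_n(w'-w)\|^2\le D_{f_\zeta}(w',w)\le\frac{\bbeta}2\|w'-w\|^2,
\]
and $f_\zeta\in\F$.

Let $\pi=a/(a+\bbeta)$. Under $P_0$ the coordinates of $\zeta$ are independent, equal to $\bbeta$ with probability $\pi$ and to $-a$ otherwise, so they have mean zero. Under $P_u$ the probability that $\zeta_u=\bbeta$ is lowered to $(1-s)\pi$, where
\[
s=\min\Big\{1,\sqrt{\bbeta n/(32aT)}\Big\},
\]
and the other coordinates are unchanged. The risk under $P_u$ is $-as\,\phi_u$, so every point outside $\mathrm{Cap}(u)$ has excess risk $asR^2/128$. Bounding the divergence by the chi-squared divergence,
\[
\KL(P_u\|P_0)\le\frac{s^2\pi^2}{\pi(1-\pi)}=\frac{s^2a}{\bbeta}\le\frac n{32T}.
\]
Lemma \ref{lem:fano} gives $\Risk_T(\F)\ge asR^2/256$. Averaging the two lower bounds proves the lemma.
\end{proof}
The lower bound of Theorem \ref{thm:iso} is the case $n=d$ and $a=\brho$.

For Theorem \ref{thm:char}, fix $n\le d$ and take $A\in\mathcal A$ with $\blam_n(A)=\rho_n$. By invariance we may assume that $A$ is diagonal with decreasing entries. Averaging over the permutations of the first $n$ coordinates gives a matrix $A'\in\mathcal A$ with $A'\succeq\rho_n\Pi_n$. So Lemma \ref{lem:lower} applies to $\F(\mathcal A)$ with $a=\rho_n$.

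Let $k_\star$ be the smallest positive integer $k$ with $\rho_kT\le\bbeta k$. Then $\mathcal R_T(\mathcal A)\le GR\sqrt T+2\bbeta R^2k_\star$. If $k_\star=1$, this is at most $3GR\sqrt T$, and the first term of Lemma \ref{lem:lower} suffices. Otherwise put $k=k_\star-1\ge k_\star/2$, so that $\rho_kT>\bbeta k$, and put $n=\min\{k,d\}$. Since eigenvalues beyond the $d$th are zero, $n\rho_n=k\rho_k$ and $\rho_n\ge\rho_k$. Therefore
\[
\min\Big\{\rho_nT,\sqrt{\rho_n\bbeta nT}\Big\}\ge\min\Big\{\rho_kT,\sqrt{\bbeta k\,\rho_kT}\Big\}\ge\bbeta k\ge\bbeta k_\star/2,
\]
and Lemma \ref{lem:lower} completes the proof. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:neurons}}
\label{app:neulower}
The class $\mathcal C(\sigma)$ contains the losses $\pm w_1$, so the first part of the proof of Lemma \ref{lem:lower} gives (i).

For (ii) take $n=\lceil23T^{2/3}\rceil\le24T^{2/3}$ and $\pi=n^{-1/2}$, and let $\mathcal H$ be the convex hull of $U$. For $\zeta\in\{0,1\}^U$ and $x\in\{\pm e_1,\dots,\pm e_n\}$ define
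\[
f_{\zeta,x}(w)=\underbrace{\frac14\max_{u\in U}\zeta_u\big(\langle u,w\rangle-7/8\big)_++\frac\pi4\,\mathrm{dist}(w,\mathcal H)}_{\psi(w)}-\frac12\langle x,w\rangle_+ .
\]
The function $\psi$ is convex and $\frac12$-Lipschitz on $\R^d$, so $f_{\zeta,x}\in\mathcal C(\sigma)$. Under $P_0$, the vector $x$ is uniform and the $\zeta_u$ are Bernoulli with mean $\pi$, all independent. Under $P_u$ we set $\zeta_u=0$ and leave the rest unchanged. As $\pi\le1/2$ and $n^{3/2}\ge64T$,
\[
T\,\KL(P_u\|P_0)\le-T\log(1-\pi)\le2\pi T\le n/32 .
\]
On $\W$ the maximum in $\psi$ equals the corresponding sum, because the caps are disjoint. The risk $F_u$ under $P_u$ thus satisfies
\[
\frac4\pi F_u(w)=\sum_{u'\ne u}\big(\langle u',w\rangle-7/8\big)_++\mathrm{dist}(w,\mathcal H)-\frac1{\sqrt n}\sum_{i=1}^n|w_i| .
\]
At $w=u$ the right side is $-1$. Now let $w\in\W\setminus\mathrm{Cap}(u)$, and put $y=\max_{u'\in U}\langle u',w\rangle$ and $\delta=\mathrm{dist}(w,\mathcal H)$. The first sum equals $(y-7/8)_+$. If $z$ is the projection of $w$ onto $\mathcal H$, then $\|w\|^2=\langle w,z\rangle+\langle w,w-z\rangle\le y+\delta$. Consequently
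\[
\frac1{\sqrt n}\sum_{i=1}^n|w_i|\le\|w\|\le\frac{1+\|w\|^2}2\le\frac{1+y+\delta}2,
\]
and so
\[
\frac4\pi F_u(w)\ge\frac{y-7/8}2+\delta-\frac{1+y+\delta}2\ge-\frac{15}{16}.
\]
Every point outside $\mathrm{Cap}(u)$ therefore has excess risk at least $\pi/64$. Lemma \ref{lem:fano} gives $\Risk_T(\mathcal C(\sigma))\ge\pi/128\ge cT^{-1/3}$. \qed

\subsection{Proof of Remarks \ref{rem:det} and \ref{rem:queries}}
\label{app:remarks}
For Remark \ref{rem:det}, use the two disjoint caps with directions $\pm e_1$. In each round the adversary picks a direction $u$ whose cap does not contain the learner's point, and plays $-\brho\,\phi_u$. The learner pays zero in every round. Some direction $u$ is picked at least $T/2$ times, and the point $Ru$ has total loss at most $-\brho R^2T/256$.

For Remark \ref{rem:queries}, the learner of Proposition \ref{prop:dc} evaluates the loss and its gradient once per node, and there are at most $(J+1)(2kT+1)^{2k}$ nodes. For the lower bound take $n=k$, draw $u$ uniformly from $U$, and let every sampled loss be $-\rho_k\phi_u$. This loss lies in $\F(\mathcal A)$, with a matrix that does not depend on $u$. An evaluation outside $\mathrm{Cap}(u)$ returns a zero value and a zero gradient. Fix the random seed of the learner and run it with all answers equal to zero. Its evaluation points and its output meet at most $|U|/2$ caps. With probability at least $1/2$ none of them lies in $\mathrm{Cap}(u)$. In that case the true run is identical, and its output has excess risk $\rho_kR^2/128$. \qed

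\end{document}
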